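# A Sharp Regularization Threshold for an Interior-Point Method on Uniquely Solvable Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual regularization stabilizes the linear systems of an interior-point method, so one would like to keep as much of it as possible. We ask how much can be kept without losing linear convergence. We study a long-step method for semidefinite programming built on the regularized NT and dual HKM directions of Dehghani, Goffin and Orban. It uses a two-sided linesearch and regularization parameters proportional to $\mu^\theta$, where $\mu$ is the duality measure. Suppose that the optimal primal and dual matrices are unique, and that feasible points with gap $t$ lie at worst-case distance of order $t^{1/q}$ from them. For $0<\theta\le1$, we prove that the method converges linearly from every well-centered starting point if and only if $\theta\ge 1-2/q$. Below this threshold, the error decays only like a power of the iteration count from an open set of starting points that includes strictly feasible ones. For constant regularization, we give a $3\times3$ problem and an open set of starting points from which accuracy $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-2}))$ iterations.

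## 1 Introduction

Consider the semidefinite program (SDP) and its dual

$$\underset{X\in\mathcal S^n}{\text{minimize}}\ \ C\bullet X\quad\text{subject to}\quad \mathcal AX=b,\ \ X\succeq0, \tag{1}$$

$$\underset{y\in\mathbb R^m,\ Z\in\mathcal S^n}{\text{maximize}}\ \ b^Ty\quad\text{subject to}\quad \mathcal A^*y+Z=C,\ \ Z\succeq0. \tag{2}$$

We assume throughout that there is a *solution*, meaning a feasible $(X,y,Z)$ with $X\bullet Z=0$.

Dehghani, Goffin and Orban [DGO12] add proximal terms, centered at the current iterate, to both problems and take one Newton step. With $\mu=X\bullet Z/n$, their direction solves

$$\begin{aligned}
-\rho\,\Delta X+\mathcal A^*\Delta y+\Delta Z&=C-\mathcal A^*y-Z,\\
\mathcal A\Delta X+\delta\,\Delta y&=b-\mathcal AX,\\
H_P(XZ+\Delta X\,Z+X\,\Delta Z)&=\sigma\mu I.
\end{aligned}\tag{3}$$

Here $\rho,\delta>0$ are the regularization parameters and $H_P(M)$ is the symmetric part of $PMP^{-1}$. The dual HKM direction uses $P=X^{-1/2}$. The Nesterov–Todd (NT) direction uses $P=W^{-1/2}$, where $W\succ0$ and $WZW=X$.

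After $\Delta Z$ is eliminated, the inverse of the coefficient matrix has norm at most $1/\min(\rho,\delta)$ [DGO12, Corollary 1]. Large parameters are therefore good for the linear algebra. This raises the question of the present paper: *how slowly may $\rho$ and $\delta$ decrease, relative to $\mu$, before the steplengths collapse?*

We take $\rho$ and $\delta$ proportional to $\mu^\theta$ in Algorithm 4.1 below and prove the following.

- **An exact threshold for each uniquely solvable SDP (Theorem 2).** Let $q$ be the growth order of the duality gap and let $0<\theta\le1$. All runs converge linearly if and only if $\theta\ge1-2/q$. Below the threshold, an open set of starting points gives only a power-law rate.
- **Thresholds for classes of problems (Corollaries 1 and 2).** Over uniquely solvable problems of order $n\ge3$, the threshold is $1-2^{2-n}$. Without uniqueness we give a sufficient exponent for bounded runs. It equals $1/3$ if a strictly complementary solution exists.
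- **Exact rates below the threshold (Theorem 3).** On a $3\times3$ problem with $\rho=\delta$, from an open set of starting points, the error after $k$ iterations has order $k^{-\theta/(2-4\theta)}$ for $0<\theta<1/2$. It has order $(\log k)^{-1/2}$ for $\theta=0$. The last lower bound also applies to the fixed-regularization algorithm of [DGO12].

The constants depend on the instance and, in the rates, on the run. We make no claim about their dependence on $n$.

## 2 Motivation and related works

The method of [DGO12] extends that of Friedlander and Orban [FO12] for quadratic programming. Its statements on recovering a solution of (1)–(2) [DGO12, Corollary 2 and Theorem 5] assume that the steplengths stay away from zero. Its rule for variable regularization only prevents $\rho$ and $\delta$ from decreasing too fast. Our results show that decreasing them too slowly is also an obstacle.

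Later guarantees concern different algorithms. Pougkakiotis and Gondzio [PG22] set $\rho=\delta=\mu$ and move the proximal center only when a test is passed. They prove an $O(n^4\log(1/\varepsilon))$ iteration bound under strict feasibility, full rank and bounds on the data and solution. Cipolla and Gondzio [CG22, CG25] allow fixed regularization but solve each proximal subproblem to a prescribed accuracy. Among methods with one Newton step per proximal update, we know of no earlier linear convergence result for SDP with $\theta<1$ that does not assume long steps, and of no lower bound.

The threshold has a simple heuristic explanation. Moving a distance $\mu^{1/q}$ costs $\rho\mu^{2/q}$ in the proximal term, and this cost should not exceed $\mu$. The main work is to prove necessity for every uniquely solvable instance. We show that the iterates can lag behind the central path forever, and that they must then follow a curved part of the boundary of the cone in short steps.

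Several tools come from earlier work. The first two rows of (3) discretize the regularized Newton dynamics of Attouch and Svaiter [AS11], and Lemma 2 adapts their Lyapunov functions. Lemma 1 follows Monteiro and Zhang [MZ98]. Proximal point rates under Hölder error bounds appear in [Luq84, LM12], and [LL26] passes from primal and dual error bounds to KKT error bounds in the Lipschitz case. Comparing a trajectory of a homogeneous monotone operator with a rescaled copy is an idea of Bénilan and Crandall [BC81].

Our example is a variant of one of Sturm [Stu00]; see Pataki [Pat26] for a general construction of SDPs without strict complementarity. Counting steps by length in the barrier metric, as in Section 7, goes back to Nesterov and Todd [NT02]. Exponential lower bounds such as [AGV22] concern families of growing dimension, whereas ours concerns the accuracy on one fixed problem.

## 3 Notation

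A *triple* is a point $w=(X,y,Z)$ with $X,Z\succeq0$. We associate with it

$$z=(X,y),\qquad v=(C-\mathcal A^*y-Z,\ \mathcal AX-b),\qquad \mu=X\bullet Z/n,$$

and the distance $r$ from $z$ to the set of $z$-parts of solutions. Subscripts and accents on $w$ carry over to these quantities. A triple is *feasible* if $v=0$. Norms are Euclidean or Frobenius.

For two triples, put $\chi(w,w')=X\bullet Z'+X'\bullet Z\ge0$. Direct expansion gives

$$\langle v-v',z-z'\rangle=-(X-X')\bullet(Z-Z')=\chi(w,w')-n\mu-n\mu'. \tag{4}$$

We write $f\lesssim g$ if $f\le Kg$ for a constant $K$, and $f\asymp g$ if also $g\lesssim f$. Constants may depend on the problem and on the parameters of the algorithm. In asymptotic statements about one run, they may also depend on that run. The standard facts (A1)–(A5) are listed in Appendix A.

## 4 A long-step method with prescribed regularization

Given $0<\gamma<1<\bar\gamma\le\infty$, the well-centered triples are

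$$\mathcal N=\{w:\ X,Z\succ0,\ \ \gamma\mu\le\lambda_i(XZ)\le\bar\gamma\mu\ \text{ for all } i\}.$$

**Algorithm 4.1** Regularized interior-point method with exponent $\theta\in[0,1]$

> **Step 0. [Initialize]** Choose $\bar\rho,\bar\delta>0$, constants $0<\beta_0<\sigma_{\min}\le\sigma_{\max}<\beta<1$, and $w_0\in\mathcal N$. Set $k=0$.
>
> **Step 1. [Direction]** Set $\rho_k=\bar\rho\mu_k^\theta$ and $\delta_k=\bar\delta\mu_k^\theta$. Choose any $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and solve (3) with the NT or dual HKM scaling.
>
> **Step 2. [Linesearch]** Let $\alpha_k$ be the largest $\alpha\in(0,1]$ such that $w_k+\alpha\Delta w_k$ lies in $\mathcal N$ and its duality measure $\mu_k(\alpha)$ satisfies
> $$(1-\alpha+\beta_0\alpha)\mu_k\le\mu_k(\alpha)\le(1-\alpha+\beta\alpha)\mu_k. \tag{5}$$
>
> **Step 3. [Update]** Set $w_{k+1}=w_k+\alpha_k\Delta w_k$, increase $k$, and return to Step 1.

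The left inequality in (5) is the usual safeguard against reducing $\mu$ faster than the infeasibility. It replaces the residual conditions of [DGO12]. For $\theta=0$ it preserves their conditions (52b)–(52c), whose residuals are multiplied by $1-\alpha$ at each step.

Two normalizations cost nothing. Multiplying $(\mathcal A,b)$ by $(\bar\rho/\bar\delta)^{1/2}$ and dividing $y$ by the same number, we may assume $\delta_k=\rho_k$. Also, $\Delta y$ always lies in the range of $\mathcal A$, so we may replace $\mathbb R^m$ by that range and assume that $\mathcal A$ is onto. Uniqueness of the solution thus means uniqueness of $X^*$ and $Z^*$, and redundant constraints are allowed.

The first two rows of (3) now read $\rho\Delta z+\Delta v=-v$, and hence

$$v_{k+1}-(1-\alpha_k)v_k=-\rho_k(z_{k+1}-z_k). \tag{6}$$

Put $t_k=\sum_{i<k}\alpha_i$. By (5),

$$\beta_0^{\,t_j-t_k}\le\mu_j/\mu_k\le\exp\big(-(1-\beta)(t_j-t_k)\big)\qquad(j\ge k). \tag{7}$$

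## 5 Convergence analysis

This section collects the estimates used for both the upper and the lower bounds.

### 5.1 Bounds on the step

**Lemma 1** *Steps 1 and 2 are well defined. At iteration $k$, with the index omitted,*

$$\rho\|\Delta z\|^2+\langle v,\Delta z\rangle\lesssim\mu,\qquad \|\Delta z\|\le\|v\|/\rho+O(\sqrt{\mu/\rho}), \tag{8}$$

$$\alpha\gtrsim\Big(1+\frac{\|v\|^2}{\rho\mu}\Big)^{-1}. \tag{9}$$

*Moreover, $\chi(w_k,w_{k+1})\le2n\mu_k$, and the duality measure is at most $\mu_k$ on the segment $[w_k,w_{k+1}]$. The quantity*

$$\vartheta_k=\|X_k^{-1/2}(X_{k+1}-X_k)X_k^{-1/2}\|$$

*is $O(\sqrt{\alpha_k})$. For an arbitrary steplength in $(0,1]$ with $w_{k+1}\in\mathcal N$, it is still $O(1)$.*

**Proof.** In the dual HKM case, multiply $P$ by $\mu^{1/4}$, which does not change $H_P$. For both directions, $PXP$ and $P^{-1}ZP^{-1}$ are then diagonal in a common orthonormal basis, with entries $x_i,s_i\asymp\sqrt\mu$. Put $D=P\Delta XP$, $D'=P^{-1}\Delta ZP^{-1}$ and $g_{ij}=\sqrt{(s_i+s_j)/(x_i+x_j)}\asymp1$.

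The last row of (3) says that $g_{ij}D_{ij}+g_{ij}^{-1}D'_{ij}$ vanishes for $i\ne j$ and equals $(\sigma\mu-x_is_i)/\sqrt{x_is_i}$ for $i=j$. Squaring and summing gives

$$\Omega+2\Delta X\bullet\Delta Z=O(\mu),\qquad \Omega:=\sum_{i,j}\big(g_{ij}^2D_{ij}^2+g_{ij}^{-2}D_{ij}'^2\big)\asymp\|D\|^2+\|D'\|^2. \tag{10}$$

The first two rows give

$$\Delta X\bullet\Delta Z=-\langle\Delta v,\Delta z\rangle=\rho\|\Delta z\|^2+\langle v,\Delta z\rangle\ge-\|v\|^2/(4\rho).$$

This proves (8) and $\Omega\lesssim\mu+\|v\|^2/\rho$. For the homogeneous system, the same computation gives $\Omega+2\rho\|\Delta z\|^2=0$, so (3) is nonsingular.

Along the step,

$$H_P(X(\alpha)Z(\alpha))=(1-\alpha)H_P(XZ)+\alpha\sigma\mu I+O(\alpha^2\Omega),$$

$$\mu(\alpha)=(1-\alpha+\sigma\alpha)\mu+\alpha^2\Delta X\bullet\Delta Z/n. \tag{11}$$

If $\alpha\le1$ and $\alpha\Omega/\mu$ is below a small constant, then (5) holds and the eigenvalues of $H_P(X(\alpha)Z(\alpha))$ lie in $[\gamma\mu(\alpha),\bar\gamma\mu(\alpha)]$. So do the real parts of the eigenvalues of $X(\alpha)Z(\alpha)$. By continuity both factors remain positive definite, so these steps are admissible. Since (5) keeps $\mu(\alpha)\ge\beta_0\mu$, the admissible steps together with $0$ form a closed set. The largest one exists and satisfies (9).

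The trace of the last row of (3) gives $\chi(w_k,w_{k+1})=(2-\alpha+\sigma\alpha)n\mu\le 2n\mu$. Bilinearity then gives the claim about the segment.

Finally, $\vartheta_k^2\lesssim\alpha^2\Omega/\mu$. By (10) and (11), $\mu(\alpha)>0$ implies $\alpha^2\Omega\lesssim\mu$, and the left inequality in (5) implies $\alpha\Omega\lesssim\mu$. □

Without regularization, a feasible start gives $\Delta X\bullet\Delta Z=0$ at every iteration, and the same proof yields $\alpha_k\gtrsim1$. Any slowdown from a feasible start is therefore caused by the regularization.

### 5.2 Two energy inequalities

For a feasible triple $w'$, define

$$\Phi_k=\rho_k\|z_k-z'\|^2+2\chi(w_k,w'),\qquad U_k=\rho_k\Phi_k+\|v_k\|^2.$$

**Lemma 2** *Let $\kappa=\theta(1-\beta)/2$. There is a constant $K$, independent of $w'$ and of the run, such that*

$$\Phi_{k+1}\le(1-\kappa\alpha_k)\Phi_k+K\alpha_k(\mu_k+\mu'), \tag{12}$$

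$$U_{k+1}\le(1-\alpha_k)^2U_k+2\alpha_k\rho_k\Phi_k+K\alpha_k\rho_k(\mu_k+\mu'). \tag{13}$$

**Proof.** Omit the index $k$ and mark the index $k+1$ by $+$. Put $f=z-z'$, $\pi=\langle v,f\rangle$ and $\chi=\chi(w,w')$. By (4) and (5),

$$\chi^+-(1-\alpha)\chi\le\pi^+-(1-\alpha)\pi+n\alpha(\mu+\mu'). \tag{14}$$

Substituting $f^+=f+\alpha\Delta z$ and $v^+=(1-\alpha)v-\alpha\rho\Delta z$ gives

$$\rho\|f^+\|^2+2\pi^+=\rho\|f\|^2+2(1-\alpha)\pi+2\alpha(1-\alpha)\langle v,\Delta z\rangle-\alpha^2\rho\|\Delta z\|^2.$$

By (8), the last two terms total at most $-\alpha\rho\|\Delta z\|^2+O(\alpha\mu)$. We also have $\rho^+\le(1-2\kappa\alpha)\rho$ and $\|\Delta z\|^2+2\kappa\|f^+\|^2\ge\kappa\|f\|^2$. Together with (14), these give (12).

Next, take squared norms in $\rho f^++v^+=\rho f+(1-\alpha)v$. Using (14) and $\rho^+\le\rho$, we get

$$U^+\le\rho\Phi+(1-\alpha)^2\|v\|^2+2n\alpha\rho(\mu+\mu'),$$

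which implies (13). □

### 5.3 The growth order

**Lemma 3** *Suppose that the solution $w^*$ is unique. Then (1) and (2) are strictly feasible, and there is a rational $q>0$ such that*

$$\sup\{r:\ w\text{ feasible},\ \mu\le t\}\asymp t^{1/q}\qquad(t\downarrow0). \tag{15}$$

*If $p\ge q$ is rational and $p>2$, all triples with $\|v\|+\mu$ sufficiently small satisfy*

$$r\lesssim\|v\|^{1/(p-1)}+\mu^{1/p}. \tag{16}$$

We call $q$ the *growth order* of the problem.

**Proof.** If either problem were not strictly feasible, the direction supplied by (A3) would produce a second solution.

The linear function $g(w)=\chi(w,w^*)$ satisfies $0\le g\le n\mu+\|v\|r$ by (4), and $g=n\mu$ on feasible triples. We have $r\lesssim1+\|v\|+g$ on all triples. Otherwise, normalizing a violating sequence gives a nonzero recession direction of the feasible set on which $g$ vanishes, and hence a second solution. Thus triples with $\|v\|+\mu$ small are bounded, and $r\to0$ as $\|v\|+\mu\to0$. The supremum in (15) is positive by strict feasibility, so (A1) gives (15).

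Let $\psi(t)$ be the supremum of $r$ over triples with $\|v\|\le t$ and $\mu\le t^{p/(p-1)}$. By (A1), $\psi(t)\sim ct^e$ with $c,e>0$. It suffices to show $e\ge1/(p-1)$.

Take such a triple $w$ with $t$ small. Small perturbations of $(b,C)$ preserve strict feasibility, so (A3) gives a triple $w'$ with $v'=-2v$ and $\mu'=0$. Then $\bar w=(2w+w')/3$ is feasible, and

$$n\bar\mu=g(\bar w)\lesssim t^{p/(p-1)}+t\psi(2t).$$

Since $2r\le r'+3\bar r$, we obtain

$$2\psi(t)-\psi(2t)\lesssim\big(t^{p/(p-1)}+t\psi(2t)\big)^{1/p}.$$

If $e<1/(p-1)$, then $2-2^e>0$, and this inequality gives $t^e\lesssim t^{(1+e)/p}$. That forces $e\ge1/(p-1)$, a contradiction. □

## 6 Decreasing regularization parameters

Throughout this section, $0<\theta\le1$.

### 6.1 When the steps stay long

**Theorem 1** *Every run satisfies $\mu_k\to0$ and $v_k\to0$. Suppose also that its iterates eventually satisfy (16) for some $p>2$, and put $\theta_p=1-2/p$.*

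*i. If $\theta\ge\theta_p$, then $\inf_k\alpha_k>0$, and $\mu_k$, $\|v_k\|$ and $r_k$ converge to zero R-linearly.*

*ii. If $\theta<\theta_p$, then $\mu_k\lesssim k^{-\theta_p/(\theta_p-\theta)}$.*

**Proof.** Take a solution as $w'$ in Lemma 2. By (A4), $\Phi_k$ and $U_k$ are bounded. If $t_k$ were bounded, (7) would keep $\mu_k$ away from zero, and (9) would then keep $\alpha_k$ away from zero, a contradiction. Hence $t_k\to\infty$ and $\mu_k,\rho_k\to0$. Now (13) and (A4) give $U_k\to0$, so $v_k\to0$.

Let $\hat\Phi_k$ be the infimum of $\Phi_k$ over all solutions $w'$, and put $\hat U_k=\rho_k\hat\Phi_k+\|v_k\|^2$. These quantities satisfy (13) with $\mu'=0$. Using the solution nearest to $z_k$ and (4), we have

$$\rho\hat\Phi\le\rho^2r^2+2\rho r\|v\|+2n\rho\mu.$$

For each $\eta>0$, (16) and Young's inequality give

$$\rho r\le\eta\|v\|+O_\eta\big(\rho^{(p-1)/(p-2)}+\rho\mu^{1/p}\big),\qquad \rho\mu^{2/p}\le\rho^{p/(p-2)}+\mu.$$

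Put $e=\theta+\min(1,\theta/\theta_p)\le2$, so that $\rho(\rho^{p/(p-2)}+\mu)\asymp\mu^e$. Taking $\eta$ small, we obtain for large $k$

$$\hat U_{k+1}\le\big[(1-\alpha_k)^2+\tfrac12\beta_0^2\alpha_k\big]\hat U_k+O(\alpha_k\mu_k^e).$$

On the other hand, (5) gives

$$\mu_{k+1}^e\ge(1-\alpha_k+\beta_0\alpha_k)^2\mu_k^e\ge\big[(1-\alpha_k)^2+\beta_0^2\alpha_k\big]\mu_k^e.$$

By induction, $\|v_k\|^2\le\hat U_k\lesssim\mu_k^e$. Then (9) yields $\alpha_k\gtrsim\min(1,\mu_k^{1-\theta/\theta_p})$.

Part i follows from (7) and (16). In part ii, (5) shows that $\mu_k^{-(1-\theta/\theta_p)}$ eventually increases by at least a positive constant per iteration. □

**Corollary 1** *Let $d$ be the larger of the singularity degrees of the primal and dual optimal sets. If $0<\theta\le1$ and $\theta\ge(2^d-1)/(2^d+1)$, then every bounded run satisfies the conclusions of Theorem 1(i). In particular, $\theta\ge1/3$ suffices for bounded runs when a strictly complementary solution exists.*

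**Proof.** Fix a solution $w^*$. The optimal sets are cut out of the feasible sets by $X\bullet Z^*=0$ and $X^*\bullet Z=0$. On a bounded run, (4) bounds the violation of these equations by $O(\|v\|+\mu)$. By (A2), $r\lesssim(\|v\|+\mu)^{2^{-d}}$. So (16) holds for every $p\ge2^d+1$, and we can choose such a $p>2$ with $\theta_p\le\theta$. Strict complementarity gives $d\le1$. □

### 6.2 Runs that lag behind the central path

In this subsection the solution is unique and $0<\theta<1-2/q$, so that $q>2$. We measure $z$ from $z^*$, so that $r=\|z\|$. Put $a=q-1$ and fix a rational $\nu>0$ with $q+\nu<(q-2)/\theta$. Define

$$\mathcal W_B(s)=\{\text{triples } w:\ \|z\|\le Bs,\ \ \|v\|\le Bs^a,\ \ \mu\le s^{q+\nu}\}.$$

The next lemma shows that, on these sets, $v$ depends on $z$ almost like a monotone operator that is homogeneous of degree $a$.

**Lemma 4**

*i. For each $B\ge1$ there is $\omega\in(0,\nu]$ such that, for all small $s$, all $w,w'\in\mathcal W_B(s)$ and all $\lambda\in[1/2,2]$,*

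$$\langle v'-\lambda^av,\ z'-\lambda z\rangle\ge-s^{q+\omega}.$$

*ii. For each $\eta>0$ there is $K_\eta$ with the following property. For each $B\ge1$, all small $s$, and all $w,w'\in\mathcal W_B(s)$ with $\|z\|,\|z'\|\le2s$,*

$$\langle v,z'-z\rangle\le\eta s\|v\|+K_\eta s^q.$$

**Proof.** Let $G_s$ be the set of pairs $(z/s,v/s^a)$ arising from triples with $\mu\le s^{q+\nu}$. It contains the origin. The distance from a fixed point to $G_s$ is a bounded semialgebraic function of $s$, so it has a limit as $s\downarrow0$. Let $G$ be the set of points for which this limit is zero. Every cluster point of elements of $G_s$, as $s\downarrow0$, belongs to $G$.

By (4), $G$ is monotone. For $0<\lambda\le1$, the map $(z,v)\mapsto(\lambda z,\lambda^av)$ sends $G_s$ into $G_{s/\lambda}$, and hence $G$ into itself. So $\langle v'-\lambda^av,z'-\lambda z\rangle\ge0$ on $G\times G$ for $\lambda\le1$. Exchanging the two points gives the same for $\lambda>1$.

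Consider the infimum of $s^{-q}\langle v'-\lambda^av,z'-\lambda z\rangle$ over the choices in part i. It is nonpositive and semialgebraic in $s$, and it tends to zero by compactness. Part i follows from (A1).

For part ii, choose finitely many $(z^l,v^l)\in G$ with $\|z^l\|\le2$ such that every $(z',v')\in G$ with $\|z'\|\le2$ has $\|z'-z^l\|\le\eta$ for some $l$. For $(z,v)\in G$ with $\|z\|\le2$, monotonicity gives

$$\langle v,z'-z\rangle\le\eta\|v\|+\langle v^l,z^l-z\rangle\le\eta\|v\|+4\max_l\|v^l\|.$$

By compactness, part ii holds with $K_\eta=1+4\max_l\|v^l\|$. □

We now show that a run which falls behind the central path never catches up.

**Lemma 5** *For each $L_0$ there is $\bar\mu>0$ with the following property. If some iterate satisfies*

$$\mu_k\le\bar\mu,\qquad r_k\le1,\qquad\|v_k\|\le\rho_kr_k,\qquad\rho_k\le L_0r_k^{q-2},$$

*then, from that iterate on,*

$$\rho_k\asymp r_k^{q-2},\qquad\|v_k\|\lesssim r_k^{q-1}. \tag{17}$$

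**Proof.** Define

$$\phi(\tau)=(1-\tau+\beta_0\tau)^\theta(1-\tau/a)-(1-\tau).$$

We have $\theta+1/a<1$ and $1-\tau/a\ge(1-\tau)^{1/a}$, so $\phi>0$ on $(0,1)$. Also $\phi(0)=0$, $\phi'(0)>0$ and $\phi(1)>0$. Hence there are $c_1\in(0,1)$ and $h_0>0$ such that $\phi(\tau)\ge c_1\tau$ on $[0,1+h_0]$. Put $M=2/c_1$.

We will choose, in this order, a small $h\le h_0$, a large $L\ge L_0$ and a small $\bar\mu$. The constants in $O(\cdot)$ below do not depend on these three numbers. Call $k$ *good* if

$$\mu_k\le\bar\mu,\qquad r_k\le1,\qquad\|v_k\|\le M\rho_kr_k,\qquad\rho_k\le Lr_k^{q-2}. \tag{18}$$

Let $k$ be good, and write $\rho=\rho_k$ and $r=r_k$. Let $j\ge k$ be the first index with $\tau:=t_{j+1}-t_k\ge h$. Then $\tau_1:=t_j-t_k<h$ and $\tau<1+h$. We show that $j+1$ is good.

*Crude bounds.* By Lemma 3, $r$ is as small as we wish when $\bar\mu$ is small. The last condition in (18) and the choice of $\nu$ then give $\mu_k\le r^{q+\nu}$. Now (16) with $p=q$ gives

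$$r^{q-2}=O(\rho). \tag{19}$$

For $k\le i\le j$ we have $(1-h)\rho\le\rho_i\le\rho$. By (6) and (8), $\|v_{i+1}\|\le\|v_i\|+O(\alpha_i\rho r)$. Therefore, for these $i$,

$$\|v_i\|=O(\rho r),\qquad\|\Delta z_i\|=O(r),\qquad\|\Delta v_i\|=O(\rho r),\qquad r_i=(1+O(h))r. \tag{20}$$

*Displacement.* Put $\tau_2=\min(\alpha_j,h)$. Let $(w,w',\tau')$ be either $(w_k,w_j,\tau_1)$ or $(w_j,w_j+\tau_2\Delta w_j,\tau_2)$. In both cases, summing the relations $\rho_i\Delta z_i+\Delta v_i=-v_i$ with their steplengths and using (20) gives

$$v'-(1-\tau')v=-\rho(z'-z-f),\qquad\|f\|=O(h^2r). \tag{21}$$

By Lemma 1 and (20), both triples lie in $\mathcal W_B(r)$ for a $B$ depending on $L$, and $\|z\|,\|z'\|\le2r$. Apply Lemma 4(i) with $\lambda^a=1-\tau'$. For small $\bar\mu$, (19) and (21) give

$$\langle z'-z-f,\ z'-z+(1-\lambda)z\rangle\le h^4r^2.$$

By (A5), $\|z'-z\|\le(\tau'/a+O(h^2))r$. In the second case, multiply this bound by $\alpha_j/\tau_2$ to cover the whole step. Since $\tau\ge h$, adding the two cases gives

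$$\ell:=\|z_j-z_k\|+\|z_{j+1}-z_j\|\le(1/a+O(h))\,\tau r. \tag{22}$$

A better bound holds when $\rho\ge L_1r^{q-2}$, where $L_1=K_\eta/\eta$ and $\eta=h^4$. Apply Lemma 4(ii) to $(w,w')$ and to $(w',w)$. With (21), this bounds $\langle z'-z-f,z'-z\rangle$ above by $O(h^4r^2)$. Hence $\|z'-z\|=O(h^2r)$, and

$$\ell=O(h\tau r). \tag{23}$$

*Invariance.* From (6), (21) and (22),

$$\|v_{j+1}\|\le(1-\alpha_j)(1-\tau_1)M\rho r+\rho\ell+O(h^2\rho r)\le\big[(1-\tau)M+\tau+O(h\tau)\big]\rho r.$$

We also have $\rho_{j+1}\ge(1-\tau+\beta_0\tau)^\theta\rho$ and $r_{j+1}\ge r-\ell$. The bound on $\phi$ therefore gives

$$M\rho_{j+1}r_{j+1}\ge\big[(1-\tau)M+2\tau-O(h\tau)\big]\rho r.$$

For small $h$, the third condition in (18) thus holds at $j+1$. By (22), we also get $c_2r\le r_{j+1}\le2r\le1$, where $c_2=(1-1/a)/2$.

Take $L=\max(L_0,L_1c_2^{2-q})$. If $\rho<L_1r^{q-2}$, the last condition in (18) at $j+1$ follows from $r_{j+1}\ge c_2r$. Otherwise, (23) gives $r_{j+1}\ge(1-O(h\tau))r$, while $\rho_{j+1}\le\exp(-\theta(1-\beta)\tau)\rho$. For small $h$, the ratio $\rho/r^{q-2}$ then does not increase. So $j+1$ is good.

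By induction there are infinitely many good indices. At each of them, (18) and (19) give (17), and (20) extends it to the indices in between. □

It remains to find runs that enter this regime.

**Lemma 6** *There are feasible triples $w'$ in the interior of $\mathcal N$ with $\mu'$ arbitrarily small and $r'\asymp\mu'^{1/q}$. Their construction does not involve $\theta$. When $\mu'$ is small enough, every run starting in a suitable neighborhood of $w'$ eventually satisfies (17).*

**Proof.** For small $t$, let $w^c$ be the feasible triple with $X^cZ^c=tI$. By (15), choose a feasible $\hat w$ with $\hat\mu\le t$ and $\hat r\asymp t^{1/q}$. Then $\chi(w^c,\hat w)\le2nt$ by (4), so $\hat X\preceq2nX^c$ and $\hat Z\preceq2nZ^c$.

For a small fixed $\eta>0$, the triple $w^\eta=(1-\eta)w^c+\eta\hat w$ therefore lies in the interior of $\mathcal N$ and has $\mu^\eta\asymp t$. Since $\eta\hat r\le r^\eta+r^c$, one of $w^c$ and $w^\eta$ serves as $w'$.

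Use this $w'$ in Lemma 2. If $w_0=w'$, then $U_0=4n\rho_0\mu'$. So all $w_0$ near $w'$ satisfy $U_0\le5n\rho_0\mu'$ and $\mu'/2\le\mu_0\le2\mu'$. By (12), $\Phi_k\lesssim\mu'$ for all $k$. By (13),

$$U_{k+1}\le(1-\alpha_k)U_k+O(\alpha_k\rho_k\mu').$$

Since $\rho_{k+1}\ge(1-\alpha_k+\beta_0\alpha_k)\rho_k$, induction gives $U_k\le K\rho_k\mu'$ with $K$ independent of $w'$.

For small $\mu'$, the value $\rho_0\asymp\mu'^\theta$ exceeds $4K\mu'/r'^2\asymp\mu'^{1-2/q}$. Let $k$ be the last index with $\rho_k\ge4K\mu'/r'^2$. Then

$$\rho_k^2\|z_k-z'\|^2+\|v_k\|^2\le U_k\le\rho_k^2r'^2/4.$$

Hence $r'/2\le r_k\le3r'/2$ and $\|v_k\|\le\rho_kr_k$. Moreover,

$$\rho_k\le\rho_{k+1}/\beta_0\lesssim\mu'/r'^2\asymp r_k^{q-2},$$

with constants independent of $w'$. Lemma 5 applies when $\mu'$ is small. □

### 6.3 The threshold

We can now prove the main result.

**Theorem 2** *Suppose that (1)–(2) has a unique solution and growth order $q$. Put $\theta^*=1-2/q$ and consider Algorithm 4.1 with $0<\theta\le1$.*

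*i. If $\theta\ge\theta^*$, every run has $\inf_k\alpha_k>0$ and converges R-linearly to the solution.*

*ii. If $\theta<\theta^*$, every run has $\mu_k\lesssim k^{-\theta^*/(\theta^*-\theta)}$. There is an open set of starting points, containing strictly feasible points arbitrarily close to the solution, from which every run satisfies*

$$r_k\gtrsim k^{-c},\qquad\mu_k\gtrsim k^{-c},\qquad\sum_{i<k}\alpha_i\lesssim\log k$$

*for some $c>0$ and all large $k$. This holds for any choice of the $\sigma_k$ in Step 1.*

**Proof.** Part i and the upper bound in part ii follow from Lemma 3 and Theorem 1. Take $p=q$ if $q>2$, and $p$ slightly larger than $2$ otherwise.

For the lower bounds, take a run given by Lemma 6, so that (17) holds. Fix $T\ge1$, to be chosen below. For large $j$, let $k$ be the last index with $t_k\le t_j-T$. Then $T\le t_j-t_k\le T+1$. Put $r=r_k$. By (17), the triples $w_k,\dots,w_j$ lie in $\mathcal W_B(r)$, with $B$ independent of $T$ and $j$.

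For $k\le i<j$, consider

$$F(\lambda)=\langle v_{i+1}-\lambda^av_i,\ z_{i+1}-\lambda z_i\rangle.$$

On $[1/2,2]$, we have $F\ge-r^{q+\omega}$ by Lemma 4, and $|F''|\lesssim r^q$. By (4) and Lemma 1, $|F(1)|\le2n\mu_i\lesssim r^{q+\omega}$. Thus $\lambda=1$ nearly minimizes $F$. Taylor expansion at $\lambda=1\pm r^{\omega/2}$ gives $|F'(1)|\lesssim r^{q+\omega/2}$, that is,

$$a\langle v_i,z_{i+1}-z_i\rangle+\langle v_{i+1}-v_i,z_i\rangle=O(r^{q+\omega/2}).$$

Put $\pi_i=\langle v_i,z_i\rangle$. Using this relation and then (8),

$$\begin{aligned}
\pi_{i+1}-\pi_i&=\langle v_{i+1}-v_i,z_i\rangle+\langle v_i,z_{i+1}-z_i\rangle+F(1)\\
&=-(q-2)\alpha_i\langle v_i,\Delta z_i\rangle+O(r^{q+\omega/2})\\
&\ge(q-2)\alpha_i\rho_i\|\Delta z_i\|^2-O(r^{q+\omega/2}).
\end{aligned}$$

Sum over $i$. We have $\pi_k\ge-n\mu_k$ by (4), and $\pi_j\lesssim\rho_jr_j^2$ by (17). The Cauchy–Schwarz inequality gives

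$$\|z_j-z_k\|^2\le\frac{T+1}{\rho_j}\sum_{i=k}^{j-1}\alpha_i\rho_i\|\Delta z_i\|^2\lesssim Tr_j^2+\frac{T(j-k)\,r^{q+\omega/2}}{\rho_j}.$$

The same bound holds for $r^2\le2r_j^2+2\|z_j-z_k\|^2$, with constants independent of $T$.

By (7) and (17), $r_j\lesssim r\exp(-\theta(1-\beta)T/(q-2))$. Fix $T$ so large that the term $Tr_j^2$ can be absorbed into $r^2$. For this $T$ we have $r_j\asymp r$ and $\rho_j\asymp r^{q-2}$. Therefore

$$j\ge j-k\gtrsim r_j^{-\omega/2}.$$

So $r_j\gtrsim j^{-2/\omega}$. The bound on $\mu_j$ follows from (17), and the bound on $t_j$ from (7). □

Large growth orders occur already for the problem

$$\text{minimize}\ \ X_{nn}\quad\text{subject to}\quad X_{11}=1,\quad 2X_{1,i+1}-X_{ii}=0\ \ (2\le i\le n-1),\quad X\succeq0. \tag{24}$$

**Corollary 2** *Let $n\ge3$ and $0<\theta\le1$. Algorithm 4.1 converges R-linearly from every point of $\mathcal N$, on every uniquely solvable SDP of order $n$, if and only if $\theta\ge1-2^{2-n}$. In particular, $\theta=1$ is the only exponent in $(0,1]$ that does so for all $n$.*

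**Proof.** By (A2), $q\le2^{n-1}$ always. It suffices to show that (24) is uniquely solvable and attains this bound.

The triple $(e_1e_1^T,0,e_ne_n^T)$ is a solution. In any solution, $X_{nn}=0$ forces rows $n,n-1,\dots,2$ of $X$ to vanish in turn. Likewise $Z_{11}=-y_1=0$ forces $y_i=-Z_{1,i+1}=0$ for $i\ge2$. So the solution is unique.

Now take $X=\xi\xi^T$ with $\xi_1=1$, $\xi_2=x$ and $\xi_{i+1}=\xi_i^2/2$ for $i\ge2$. Together with the dual solution, this is a feasible triple with $r\asymp|x|$ and $\mu\asymp|x|^{2^{n-1}}$. □

## 7 Exact rates and fixed regularization parameters

We now take (24) with $n=3$, for which $q=4$ and $\theta^*=1/2$, and any $\bar\rho=\bar\delta>0$. The slow runs follow the curve of triples $\bar w(x)$ given by

$$\bar X=\bar\xi\bar\xi^T,\quad\bar\xi=\begin{pmatrix}1\\x\\x^2/2\end{pmatrix},\quad\bar y=\begin{pmatrix}-3x^4/4\\x^2/2\end{pmatrix},\quad\bar Z=\begin{pmatrix}3x^4/4&-x^3/2&-x^2/2\\-x^3/2&x^2/2&0\\-x^2/2&0&1\end{pmatrix}.$$

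Here $\bar Z\bar\xi=0$ and $\bar Z\succeq0$, so the duality measure is zero. The residual $\bar v$ vanishes except in the matrix entries $(1,2)$ and $(2,1)$, which equal $x^3/2$.

For a triple near the solution, put $x=X_{12}/X_{11}$ and $\epsilon=\|v\|+\sqrt\mu$.

**Lemma 7** *If $\epsilon$ is small, then*

$$w=\bar w(x)+O(\epsilon),\qquad Z_{12}=-x^3/2+O(|x|\epsilon+\epsilon^2+\sqrt\mu). \tag{25}$$

*If a run converges to the solution and $\epsilon_k=o(x_k^2)$, then for large $k$,*

$$|x_{k+1}-x_k|\lesssim\vartheta_k\sqrt{\mu_k}/|x_k|. \tag{26}$$

**Proof.** By Lemma 3, $w$ is close to the solution. The definition of $v$ shows that

$$Z_{12},\quad Z_{23},\quad Z_{33}-1,\quad Z_{13}+Z_{22},\quad X_{11}-1,\quad X_{22}-2X_{13}$$

are all $O(\epsilon)$. Write $X=X_{11}\xi\xi^T+\Pi$, where $\xi=(1,x,x')^T$ and $\Pi\succeq0$ has zero first row. Since $X\bullet Z=3\mu$, we have $\xi^TZ\xi\lesssim\mu$, and hence $Z\xi=O(\sqrt\mu)$.

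The third row of this relation gives $Z_{22}=x'+O(\epsilon)$. The second constraint gives $2x'=x^2+\Pi_{22}+O(\epsilon)$. Using $|2\Pi_{23}Z_{23}|\le\Pi_{33}/2+2\Pi_{22}Z_{23}^2$, we find

$$3\mu\ge\Pi\bullet Z\ge\Pi_{22}\big(\Pi_{22}/2-O(\epsilon)\big)+\Pi_{33}/4.$$

So $\Pi=O(\epsilon)$, and both $x'$ and $Z_{22}$ equal $x^2/2+O(\epsilon)$. The second and first rows of $Z\xi=O(\sqrt\mu)$ now determine $Z_{12}$ and $Z_{11}$ as in (25), and the dual residual determines $y$.

For (26), put $E=X_{k+1}-X_k$. Then

$$(X_{k+1})_{11}(\xi_{k+1}-\xi_k)=Ee_1-E_{11}\xi_k.$$

Both $Z_k^{1/2}X_k^{1/2}$ and $Z_k^{1/2}\xi_k$ are $O(\sqrt{\mu_k})$, so $\|Z_k^{1/2}(\xi_{k+1}-\xi_k)\|\lesssim\vartheta_k\sqrt{\mu_k}$. The first entry of $\xi_{k+1}-\xi_k$ is zero. By (25), the lower right $2\times2$ block of $Z_k$ is at least $x_k^2I/4$. This proves (26). □

**Theorem 3** *Apply Algorithm 4.1 to (24) with $n=3$, $\bar\rho=\bar\delta$ and $0\le\theta<1/2$. There is an open set of starting points, containing strictly feasible points, from which every run behaves as follows as $k\to\infty$.*

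*i. If $\theta>0$, then $\mu_k\asymp k^{-1/(1-2\theta)}$ and $r_k\asymp k^{-\theta/(2-4\theta)}$.*

*ii. If $\theta=0$, then $r_k\asymp(\log k)^{-1/2}$ and $t_k\asymp\log k$.*

*In part ii, the bounds $r_k\gtrsim(\log k)^{-1/2}$ and $t_k\lesssim\log k$ hold for any steplengths in $(0,1]$ that keep the iterates in $\mathcal N$ and satisfy the right inequality in (5). In particular, they hold for Algorithm 9.1 of [DGO12] with $\rho=\delta$.*

**Proof.** For part i, take a run given by Lemma 6. By (17), $r_k\asymp\mu_k^{\theta/2}$ and $\epsilon_k=o(r_k^2)$. Thus $|x_k|\asymp r_k$ by (25).

Choose $k<j$ as in the proof of Theorem 2, with $T$ so large that $|x_j|\le|x_k|/2$. By (26), Lemma 1 and the Cauchy–Schwarz inequality,

$$r_k\lesssim\sum_{i=k}^{j-1}\frac{\sqrt{\alpha_i\mu_k}}{r_k}\lesssim\frac{\sqrt{(j-k)\mu_k}}{r_k}.$$

Hence $j\gtrsim r_k^4/\mu_k\asymp\mu_j^{2\theta-1}$. This matches the upper bound in Theorem 2(ii).

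For part ii, we first allow the general steplengths described in the statement.

*Attraction to the curve.* Put $\hat v=v/\rho$ and $u=z+\hat v$. Since $\rho$ is constant, (6) reads $u_{k+1}=u_k-\alpha_k\hat v_k$. The $(1,2)$ entry of the matrix part of $u$ is $\zeta=X_{12}-Z_{12}/\rho$, and

$$\zeta=x+O(\epsilon),\qquad\zeta_{k+1}=\zeta_k+\alpha_k(Z_k)_{12}/\rho. \tag{27}$$

Let $D$ be the distance from $u$ to the curve of points $\bar u=\bar z+\bar v/\rho$. Suppose that $|\zeta|$ is small and $D^2+\mu\le\zeta^2$. The nearest point $\bar u$ has parameter at most $2|\zeta|$ in absolute value, so its scaled residual $f=\bar v/\rho$ is $O(|\zeta|^3)$. By (4),

$$\langle\hat v-f,u-\bar u\rangle\ge\|\hat v-f\|^2-3\mu/\rho. \tag{28}$$

It follows that

$$\epsilon\lesssim D+\sqrt\mu+|\zeta|^3. \tag{29}$$

So (25) applies and gives $D\lesssim\epsilon$. Expanding $\|u-\bar u-\alpha\hat v\|^2$ and using (28), we obtain

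$$\begin{aligned}
D_{k+1}^2&\le D_k^2-\alpha_k\|\hat v_k\|^2+O\big(\alpha_k(\mu_k+|\zeta_k|^3\epsilon_k)\big)\\
&\le(1-c\alpha_k)D_k^2+O\big(\alpha_k(\mu_k+\zeta_k^6)\big)
\end{aligned}$$

for some $c>0$. Put $Q=D^2+K\mu$ with a large constant $K\ge1$. After decreasing $c$, we have

$$Q_{k+1}\le(1-c\alpha_k)Q_k+O(\alpha_k\zeta_k^6) \tag{30}$$

whenever $|\zeta_k|$ is small and $Q_k\le\zeta_k^2$.

*Initial phase.* Start near a triple $w'$ constructed in Lemma 6, with $\mu'$ small. By (25), $|\zeta_0|\asymp\mu'^{1/4}$ and $Q_0=O(\zeta_0^4)$. While $|\zeta_k|$ stays within a factor $2$ of $|\zeta_0|$, (27), (29) and (30) give

$$Q_k\lesssim\exp(-ct_k)\zeta_0^4+\zeta_0^6,\qquad|\zeta_{k+1}-\zeta_k|\lesssim\alpha_k\zeta_0^2.$$

So it stays there at least while $t_k\le|\zeta_0|^{-1/2}+1$. At the first index with $t_k\ge|\zeta_0|^{-1/2}$, if there is one, we have

$$Q_k\le|\zeta_k|^5,\qquad\mu_k\le|\zeta_k|^7. \tag{31}$$

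*Slow phase.* Under (31), we have $\epsilon_k=O(|\zeta_k|^{5/2})$ by (29). Then (25) and (27) give

$$\zeta_{k+1}=\zeta_k-\frac{\alpha_k\zeta_k^3}{2\rho}\big(1+O(|\zeta_k|^{1/2})\big).$$

In one step, the right-hand sides of (31) are multiplied by $1-O(\alpha_k\zeta_k^2)$. By (30) and (5), the bounds on the left-hand sides are multiplied by at most $1-c'\alpha_k$, with $c'>0$. Thus (31) persists, and $\zeta_{k+1}^{-2}-\zeta_k^{-2}\asymp\alpha_k$. Over the whole run, therefore,

$$r_k\asymp|x_k|\asymp|\zeta_k|\asymp(1+t_k)^{-1/2}. \tag{32}$$

*Counting the steps.* We show $t_k\lesssim\log k$, and may assume $t_k\to\infty$. Let $j$ be the first index with $t_j\ge t_k/\Lambda$. For a large fixed $\Lambda$ and all large $k$, (32) gives $|x_j|\ge2|x_k|$. Summing (26) from $j$ to $k-1$, with $\vartheta_i=O(1)$, gives

$$t_k^{-1/2}\lesssim k\,t_k^{1/2}\sqrt{\mu_j}\lesssim k\,t_k^{1/2}\exp\big(-(1-\beta)t_k/(2\Lambda)\big).$$

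Hence $t_k\lesssim\log k$, and (32) gives the lower bound on $r_k$.

Finally, take the steplengths of Algorithm 4.1. Since $v_k$ is bounded, (9) gives $\alpha_k\gtrsim\mu_k$, and so $\mu_k\lesssim1/k$. By (7), $t_k\gtrsim\log k$, and (32) gives the upper bound on $r_k$. □

With constant regularization, these runs need $\exp(\Theta(\varepsilon^{-2}))$ iterations to reach $r_k\le\varepsilon$. The steplength hypothesis of [DGO12, Corollary 2] therefore fails on a problem with two independent constraints, strictly feasible primal and dual, and a unique solution.

## 8 Discussion and future research

For uniquely solvable problems, the growth order determines exactly which exponents in $(0,1]$ preserve linear convergence of Algorithm 4.1. When $q>2$, one may keep $\rho\asymp\delta\asymp\mu^{1-2/q}$. The bound on the inverse of the augmented matrix is then $O(\mu^{-1+2/q})$, compared with $O(\mu^{-1})$ for $\rho=\delta=\mu$. When $q\le2$, as under strict complementarity, every positive exponent works.

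The lower bounds concern open sets of starting points near the solution. We do not claim that a given cold start is slow. They also do not cover the different neighborhood of Algorithm 10.1 in [DGO12], or the methods of [PG22, CG22, CG25].

Without uniqueness a gap remains. For bounded runs on problems of singularity degree $d\ge2$, problem (24) and Corollary 1 place the worst-case threshold between $1-2/2^d$ and $1-2/(2^d+1)$. We do not know its exact value, or whether the exponent $1/3$ is needed under strict complementarity alone. It would also be useful to give $\rho$ and $\delta$ different exponents and to relate them to the primal and dual growth orders separately.

## A Appendix

We use the following standard facts.

**(A1)** Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic, and so are rational powers. A semialgebraic function on $(0,t_0)$ either vanishes near $0$ or equals $ct^e(1+o(1))$ as $t\downarrow0$, with $c\ne0$ and $e$ rational [DM96].

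**(A2)** Let $\mathcal L$ be an affine subspace meeting the positive semidefinite cone $\mathcal S^n_+$, with $n\ge2$. The singularity degree $d$ is the least number of facial reduction steps needed to reach the minimal face containing $\mathcal L\cap\mathcal S^n_+$. Then $d\le n-1$, and $\operatorname{dist}(X,\mathcal L\cap\mathcal S^n_+)\lesssim\operatorname{dist}(X,\mathcal L)^{2^{-d}}$ on bounded subsets of $\mathcal S^n_+$ [Stu00].

**(A3)** Let $\mathcal A$ be onto. If (1) is not strictly feasible, some $y\ne0$ has $\mathcal A^*y\preceq0$ and $b^Ty\ge0$. If (2) is not strictly feasible, some nonzero $D\succeq0$ has $\mathcal AD=0$ and $C\bullet D\le0$. If both are strictly feasible, a solution exists, and for each $t>0$ there is a unique feasible triple with $XZ=tI$ [WSV00].

**(A4)** Suppose that $0\le f_{k+1}\le(1-c\alpha_k)f_k+\alpha_kg_k$, with $0<c\le1$, $\alpha_k\in(0,1]$ and $g_k\ge0$. Then $f_k\le\max(f_0,\sup_ig_i/c)$. If $g_k\to0$ and $\sum_k\alpha_k=\infty$, then $f_k\to0$.

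**(A5)** If $\langle u-f,u+g\rangle\le\eta^2$ with $\eta\ge0$, then $\|u\|\le\|f\|+\|g\|+\eta$. This follows by completing the square.
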